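# How Many Reweightings Fix the NTK? The Exact Test Error from Kernel Regression to the Convex Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwaraknath, Ergen and Pilanci showed that the Neural Tangent Kernel (NTK) of a gated ReLU network is one weighting of a family of masking kernels. They proposed to improve this weighting by Iteratively Reweighted Least Squares (IRLS), and left its test error open. We determine the test error along the path of the algorithm. The inputs are Gaussian in dimension $d$, and the teacher is a sum of $s$ components on orthogonal subspaces of fixed dimension. With $n$ samples and $k\le d$ rounds, the predictor converges in $L^2$ to a Hermite truncation of the teacher. Up to factors $d^{o(1)}$, an even degree $\ell$ is learned if and only if
$$n\ \gtrsim\ d^{\ell}\min\{1,\ s/k^{\ell-1}\}.$$
For $k=d^{o(1)}$ this is the polynomial barrier of kernel methods. For $k=d$ it is $n\gtrsim sd$, the number of teacher parameters. The result holds for plain IRLS, without damping or smoothing. If the masks come from $M$ random gates, the same law holds with $k$ replaced by $\min\{k,\log M\}$. Polynomially many sampled gates therefore leave the kernel barrier in place, however long the algorithm runs.

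## 1 Introduction

Two convex models of a two-layer network have very different statistical behavior. Regression with the NTK [2] needs about $d^\ell$ samples to learn the degree-$\ell$ part of a target, even when the target is a single neuron [3]. The exact convex programs for weight decay training [4, 5] use an $\ell_1$-type penalty, and such penalties adapt to low-dimensional structure [6].

Dwaraknath, Ergen and Pilanci [1] joined the two models by an algorithm. They identified the gated ReLU program with Multiple Kernel Learning (MKL) and located the NTK inside its feasible set. IRLS then gives a sequence of kernels that starts at the NTK and decreases the objective of the convex program. Their theory concerns the training set, and they name generalization to test data as an open direction.

This construction raises a question that neither endpoint answers: what has the kernel learned after $k$ reweightings? The benefit could arrive in a few rounds. It could also take exponentially many, since the initial weights are exponentially small. We show that it arrives one polynomial degree at a time, at explicit powers of $d$, and is complete after $d$ rounds.

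**Notation and Preliminaries.** The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$, and $y\in\mathbb R^n$ holds the labels. A gate $g\in\mathbb R^d$ defines the mask $D_g=\operatorname{diag}(\mathbb 1\{Xg\ge0\})$. We write $\gamma=\mathcal N(0,I_d)$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Gaussian $L^2$ norm for functions. We set $\langle u,v\rangle_n=u^Tv/n$ and $\|u\|_n^2=\langle u,u\rangle_n$, evaluating functions on the sample where needed. Limits are taken as $d\to\infty$. Constants $c,C>0$ depend only on quantities held fixed in that limit.

**Our Contributions.**

- In Section 4, we find the **limiting predictor, test error and training objective** of IRLS as functions of the sample size, teacher width and number of rounds (Theorem 4.1).
- In Section 5, we show that no rule with a comparable weight norm and polynomially bounded multiplicative updates does better (Proposition 5.1). We also prove the progress estimate that lets undamped IRLS match this bound (Proposition 5.3).
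- In Section 6, we show that **sampling $M$ gates has the same effect as stopping after $\log M$ rounds** (Theorem 6.1).

## 2 Reweighted Kernels and Learning Curves

### 2.1 The Gated ReLU Program

Let $D_1,D_2,\dots$ be the distinct masks of $X$. The gated ReLU program [5] is the group lasso
$$\min_{w}\ F(w):=\frac12\Big\|\sum_iD_iXw_i-y\Big\|_n^2+\lambda\sum_i\|w_i\|.\tag{1}$$
By [1], it is equivalent to MKL with the kernels $D_iXX^TD_i$, and the weights $\tilde\eta_i=\gamma\{g:D_g=D_i\}$ give the NTK. Kim and Pilanci [7] bound the training objective lost by sampling the masks when $n$ is proportional to $d$.

### 2.2 The Two Endpoints

Ghorbani, Mei, Misiakiewicz and Montanari [3] proved that, under a nondegeneracy condition, rotation-invariant kernel regression with $n=d^\alpha$ samples learns exactly the degrees below $\alpha$. Bach [6] proved that the $\ell_1$ penalty adapts to hidden subspaces. Further separations between the NTK and trained networks appear in [8]. Celentano, Misiakiewicz and Montanari [9] studied the intermediate $\ell_p$ penalties and their approximation by random features. These works do not describe the iterates of a reweighting algorithm.

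### 2.3 Iterative Reweighting

The convergence theorem of Daubechies et al. [10] uses smoothing and a null space property. Straszak and Vishnoi [11] showed that plain IRLS can fail, and analyzed a damped version with a relative entropy potential. Our change of measure follows that idea, with small-ball estimates taking the place of damping. Other work learns features by reweighting input directions or coordinates [12, 13]. Here the reweighted objects are exponentially many masks.

## 3 IRLS as a Path of Kernels

We study the alternating minimization derived in [1, Section 3.2]:
$$w^{k}=\arg\min_w\ \frac12\Big\|\sum_iD_iXw_i-y\Big\|_n^2+\frac\lambda2\sum_i\frac{\|w_i\|^2}{\eta_i^k},\qquad \eta_i^{k+1}=\|w_i^k\|.\tag{2}$$
A zero weight forces $w_i=0$. The pseudocode in [1] modifies the second step by a square root and a stabilizing constant. We analyze (2) itself.

To predict at new inputs, we spread each weight over the gates that produce its mask, in proportion to a base measure $\mu$. Until Section 6 we take $\mu=\gamma$, so the initial kernel is a multiple of the NTK on all of $\mathbb R^d$.

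> **Algorithm 1: IRLS from the NTK.** Set $\eta_0=m_0\mu$. For $k=0,1,\dots$:
>
> 1. Let $\|\cdot\|_{\eta_k}$ be the RKHS norm of the kernel $x^Tx'\cdot\eta_k\{g:g^Tx\ge0,\ g^Tx'\ge0\}$.
> 2. Let $\hat f_k$ minimize $\frac12\|y-h\|_n^2+\frac\lambda2\|h\|_{\eta_k}^2$, and set $r_k=y-\hat f_k(X)$.
> 3. Set $a_k(g)=\|X^TD_gr_k\|/(n\lambda)$ and $\eta_{k+1}(dg)=a_k(g)\,\eta_k(dg)$.

The optimality condition in (2) is $w_i^k=\eta_i^kX^TD_ir_k/(n\lambda)$, so Algorithm 1 agrees with (2) started at $m_0\tilde\eta$. Its predictor is
$$\hat f_k(x)=\int\mathbb 1\{g^Tx\ge0\}\,\frac{x^TX^TD_gr_k}{n\lambda}\,\eta_k(dg).$$
The *weight norm* of such a network is the integral of the Euclidean norms of its weights. Write $m_k$ for the total mass of $\eta_k$. Then $\hat f_k$ has weight norm $m_{k+1}$, and
$$F_k:=F(w^k)=\tfrac12\|r_k\|_n^2+\lambda m_{k+1},\qquad m_k=m_0\int\prod_{k'<k}a_{k'}\,d\mu.\tag{3}$$

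**Lemma 3.1.** *The sequence $F_k$ is nonincreasing, $\|r_k\|_n\le\|y\|_n$, and*
$$F_0\le\min_h\ \tfrac12\|y-h\|_n^2+\tfrac\lambda2\big(\|h\|_{\eta_0}^2+m_0\big).$$
*Moreover, for every $k\ge1$ and every function $h$,*
$$F_k\le\tfrac12\|y-h\|_n^2+\langle r_k,h\rangle_n+\sqrt{2F_0(F_{k-1}-F_k)}.\tag{4}$$

All proofs are in the supplementary material.

## 4 Analysis of Test Error

Fix an integer $p\geq 1$, a number $b_0$, a noise level $\sigma>0$, and a function $\varphi:\mathbb R^p\to\mathbb R$ with Gaussian mean zero and finite fourth moment. Let $U_1,\dots,U_s\in\mathbb R^{d\times p}$ have jointly orthonormal columns, unknown to the algorithm. The data are
$$y_i=f(x_i)+\sigma\xi_i,\qquad f(x)=b_0+\frac1{\sqrt s}\sum_{q=1}^s\varphi(U_q^Tx),$$
with independent $x_i\sim\gamma$ and $\xi_i\sim\mathcal N(0,1)$.

The case $s=1$ is a general multi-index model, which includes every fixed ReLU or gated ReLU teacher. The case $p=1$ is a wide network with orthogonal neurons. Let $f^{(\ell)}$ be the degree-$\ell$ Hermite component of $f$. Its norm does not depend on $d$ or $s$.

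For fixed $\alpha>1$ and $0\le\nu<1$, we assume
$$n=d^{\alpha+o(1)},\quad s=d^{\nu+o(1)},\quad \lambda=\Lambda\sqrt{d/n},\quad \log^3n\le\Lambda\le d^{o(1)},\quad \frac1n\le m_0\le\frac1\lambda.\tag{5}$$
This is the scale $\lambda\propto\|X\|_F/n$ proposed in [1, Theorem 6.1], with a slowly growing multiplier.

**Theorem 4.1 (Learning Curve of IRLS).** *Assume (5). Let $k\to\infty$ with $\min\{k,d\}=d^{\beta+o(1)}$, where $\beta\in[0,1]$. Define*
$$\alpha_\ell=\min\{\ell,\ 1+\nu+(\ell-1)(1-\beta)\},$$
*and suppose that $\alpha\ne\alpha_\ell$ for all even $\ell\ge2$. Set*
$$S=\{0,1\}\cup\{\ell\ge2\text{ even}:\alpha>\alpha_\ell\},\qquad\mathcal E=\sum_{\ell\notin S}\|f^{(\ell)}\|^2.$$
*Then, in probability,*
$$\Big\|\hat f_k-\sum_{\ell\in S}f^{(\ell)}\Big\|\to0,\qquad\|\hat f_k-f\|^2\to\mathcal E,\qquad F_k\to\frac{\sigma^2+\mathcal E}2.$$

Odd degrees above one are absent because the odd part of a gated ReLU network without biases is linear. ReLU and gated ReLU teachers without biases have no such components.

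At $\beta=0$ the thresholds are $\alpha_\ell=\ell$, as for a fixed kernel [3]. At $\beta=1$ all even-degree thresholds equal $1+\nu$, which corresponds to $n\approx sd$. For a multi-index teacher, degree $\ell$ costs $d\,(d/k)^{\ell-1}$ samples. **After $k$ reweightings, each additional degree costs a factor $d/k$ instead of $d$.**

For example, take one ReLU neuron with a unit weight vector and $n=d^{3/2}$.

| Rounds $k=d^\beta$ | Degrees learned | Limiting test error |
|---|---|---|
| $0<\beta<1/2$ | $0,1$ | $0.0908$ |
| $1/2<\beta<5/6$ | $0,1,2$ | $0.0113$ |
| $5/6<\beta<9/10$ | $0,1,2,4$ | $0.0046$ |
| $\beta\geq1$ | all nonzero components | $0$ |

**Corollary 4.2 (Rounds Needed to Fix the NTK).** *In the setting of Theorem 4.1, suppose that $\alpha>1+\nu$, that $\varphi$ is not a polynomial, and that its odd part is linear. Then the test error tends to zero if and only if $k\ge d^{1-o(1)}$.*

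Indeed, $S$ is finite when $\beta<1$ and contains every even degree when $\beta=1$.

**Remark 4.3 (No Information Exponent).** The thresholds do not depend on which Hermite coefficients of $\varphi$ vanish. This differs from online stochastic gradient descent, whose sample complexity is governed by the first nonzero coefficient [14]. IRLS is not slowed by the absence of a low-degree signal. It also gains nothing from one: the linear part of a ReLU neuron reveals its direction, yet $d^{1-o(1)}$ rounds are still required.

## 5 Reweighting as a Search over Gates

The scale in Theorem 4.1 has a simple explanation when $s=1$. In $k$ rounds, IRLS can amplify a set of gates of probability about $e^{-k}$. Such gates have overlap about $\sqrt{k/d}$ with the teacher. A gated neuron with this overlap has correlation about $(k/d)^{(\ell-1)/2}$ with $f^{(\ell)}$. It becomes useful when this correlation exceeds $\lambda$.

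### 5.1 What $k$ Rounds Cannot Learn

**Proposition 5.1.** *Let $n,s,k,S,\mathcal E$ be as in Theorem 4.1. Let $h(x)=\int\mathbb 1\{g^Tx\ge0\}\,x^Tw(g)\,\mu(dg)$ be any data-dependent network that satisfies, with probability tending to one,*
$$\int\|w\|\,d\mu\le d^{o(1)}\sqrt{n/d},\qquad\sup_g\|w(g)\|\le n^{C(k+1)}.$$
*Then $\langle h,f^{(\ell)}\rangle\to0$ in probability for every $\ell\notin S$, and $\|h-f\|^2\ge\mathcal E-o_P(1)$.*

*The hypotheses hold for $\hat f_k$ under (5). They also hold for every $\lambda\ge n^{-C}$ if $m_0=\sqrt{n/d}$.*

### 5.2 Why Plain IRLS Matches the Bound

The main difficulty is the product in (3). An unlearned signal makes the mean square of $a_k$ large on useful gates. Growth of the product requires control of $\log a_k$, and one nearly vanishing factor can erase all earlier progress. We therefore need lower-tail estimates that hold uniformly over the adaptive residuals.

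Let $K\to\infty$ with $K\le d^{1-c}$. We compare IRLS with the gate covariances
$$\Sigma_0=I_d,\qquad\Sigma_q=I_d+KU_qU_q^T\quad(1\le q\le s),$$
and their NTK matrices $H_q=\mathbb E_{g\sim\mathcal N(0,\Sigma_q)}[D_gXX^TD_g]$. Call $r\in\mathbb R^n$ *$\theta$-spread* if $\|r\|_n\le1/\theta$ and at least $\theta n$ of its entries satisfy $|r_i|\ge\theta$.

**Lemma 5.2 (Small-Ball Estimates).** *Fix $\theta,\varepsilon>0$. With probability tending to one over $X$, the following hold uniformly over $0\le q\le s$ and all $\theta$-spread $r$. For $g\sim\mathcal N(0,\Sigma_q)$ and $b(g)=X^TD_gr$:*

*(a) $\mathbb P_g\big(\|b\|<\theta\sqrt d/4\big)\le C\log^2n/d$.*

*(b) If $r^TH_qr>d^{2\varepsilon}nd$, then $\mathbb P_g\big(\|b\|^2\le d^\varepsilon nd\big)=o(1)$.*

*(c) $\mathbb P_g\big(\|b\|^2\le nd/\log^2n\big)=o(1)$.*

Part (a) prevents useful gates from being eliminated. Part (b) gives polynomial growth whenever $H_q$ detects a signal. Part (c) limits the typical loss in other rounds to a factor $d^{o(1)}$. Since the total mass is at most $C/\lambda$, rounds with a detectable signal must be rare.

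**Proposition 5.3.** *Assume (5) and fix $\varepsilon>0$. Call round $k$ active for $q$ if $r_k^TH_qr_k>d^{2\varepsilon}nd$. With probability tending to one, uniformly over $0\le q\le s$, only $o(K)$ of the first $K$ rounds are active for $q$.*

Thus there is a round in which almost all components of the teacher are inactive at once. Inequality (4) turns this into a bound on the objective.

**Proposition 5.4.** *Assume (5). Let $K\to\infty$ with $K=d^{\beta'+o(1)}$ and $\beta'<1$. Suppose that $\ell\in\{1,2,4,6,\dots\}$ satisfies*
$$\alpha>\min\{\ell,\ 1+\nu+(\ell-1)(1-\beta')\}.$$
*Let $f_*$ be the sum of $f^{(j)}$ over $j\in\{0,1,2,4,\dots\}$ with $j\le\ell$. Then $2F_K\le\sigma^2+\|f-f_*\|^2+o_P(1)$.*

The last ingredient transfers this bound to new inputs.

**Lemma 5.5.** *Assume (5). Uniformly over gated ReLU networks $h$ with weight norm at most $C/\lambda$ and $\|h-f\|_n\le C$,*
$$\|h-f\|^2\le\|h-f\|_n^2+o_P(1).$$

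## 6 Sampled Gates

The masks cannot be enumerated in high dimension, so [1, 5] sample them. We model this by taking $\mu$ to be the empirical measure of $M$ independent standard Gaussian gates, drawn independently of the data. The initial weights are then Monte Carlo estimates of the NTK weights.

**Theorem 6.1 (Gates and Rounds).** *If $M\ge n^6$, Theorem 4.1 holds for the sampled algorithm, with $\beta$ defined by*
$$\min\{k,\ \log M,\ d\}=d^{\beta+o(1)}.$$

If $M$ is polynomial in $d$, then $\beta=0$ for every number of rounds, and the thresholds are those of a fixed kernel. More generally, reaching the thresholds at $\beta>0$ takes $\exp(d^{\beta+o(1)})$ sampled gates.

## 7 Discussion and Limitations

We determined how the test error changes as IRLS moves from the NTK toward the convex program. The algorithm of [1] removes the kernel barrier and reaches a sample size of order $sd$, up to factors $d^{o(1)}$. Its progress is governed by the smaller of the number of rounds and the logarithm of the number of gates. The full benefit is therefore computationally expensive, even on teachers that other algorithms learn easily.

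The results are asymptotic and resolve powers of $d$. They do not describe the critical windows $\alpha=\alpha_\ell$. They also do not exclude constant or logarithmic savings from a few rounds, so they are compatible with the improvements on small datasets reported in [1]. We report no experiments.

The upper bound uses Gaussian inputs, positive label noise, and regularization above the noise level. The ridgeless regime, teachers with many non-orthogonal components, and deeper gated networks remain open.

# Supplementary Material

## A Proofs and Theoretical Results

### A.1 Standard Facts and a Good Event

Let $h_j$ be the orthonormal Hermite polynomials. For jointly Gaussian standard variables with correlation $\rho$, we have $\mathbb E[h_j(t)h_{j'}(t')]=\rho^j\mathbb 1\{j=j'\}$. Cramér's inequality gives $|h_j(t)|\le Ce^{t^2/4}$ uniformly in $j$. In the expansion $\mathbb 1\{t\ge0\}=\sum_j\kappa_jh_j(t)$, the coefficient $\kappa_j$ is nonzero exactly when $j=0$ or $j$ is odd.

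We use three published results.

- **Carbery–Wright [15].** A nonzero polynomial $P$ of degree at most $J$ in Gaussian variables satisfies $\mathbb P(|P|\le u\|P\|)\le CJu^{1/J}$.
- **Latała [16].** An $n\times s$ matrix with $s\le n$ and independent centered entries with bounded fourth moments has expected operator norm $O(\sqrt n)$.
- **Srebro–Sridharan–Tewari [17, Theorem 1].** Consider a class with worst-case Rademacher complexity $\mathfrak R$ and squared loss bounded by $B_0$. With probability at least $1-1/n$, the population and empirical losses of every member satisfy
$$L\le\hat L+C\big(\sqrt{\hat L\,\Delta}+\Delta\big),\qquad\Delta=\mathfrak R^2\log^3n+\frac{B_0\log n}{n}.$$

With probability tending to one, the sample has the following properties.

**(R1)** $\|X\|_{\rm op}\le2\sqrt n$. For every nonempty $I\subseteq[n]$ and every unit vector $v\in\mathbb R^I$,
$$\big|\,\|X_I^Tv\|-\sqrt d\,\big|\le C\sqrt{|I|\log n}.$$
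In particular, $\|x_i\|=\sqrt d+O(\sqrt{\log n})$ and $|x_i^Tx_j|\le C\sqrt{d\log n}$ for $i\ne j$.

**(R2)** $\|U_q^Tx_i\|^2\le C\log n$ for all $q,i$.

**(R3)** $\sup_g\|X^TD_g\xi\|\le C\sqrt{nd\log n}$.

**(R4)** $\|y\|_n\le C$, $\frac1n\sum_i\xi_i^4\le4$, $\|\xi\|_n=1+o(1)$, and $\langle f,\xi\rangle_n=o(1)$.

Properties (R1) and (R2) follow from Gaussian singular value and tail bounds, with a union bound. For (R3), each map $\xi\mapsto\|X^TD_g\xi\|$ is $2\sqrt n$-Lipschitz with mean at most $\|X\|_F$, and there are $n^{O(d)}$ masks. Property (R4) follows from Chebyshev's inequality, since $f$ has a bounded fourth moment.

We work on this event. Under (5), Lemma 3.1 and (R3) give, for all $k$,
$$F_0\le C,\qquad m_{k+1}\le C/\lambda,\qquad|\langle\hat f_k,\xi\rangle_n|\le C\sqrt{\log n}/\Lambda=o(1).\tag{6}$$
Hence $\langle r_k,\xi\rangle_n\ge\sigma/2$. If a fraction $u$ of the entries of $r_k$ have magnitude at least $\theta$, Hölder's inequality gives $\sigma/2\le2\theta+Cu^{1/4}$. Thus **every $r_k$ is $\theta$-spread** for one fixed $\theta>0$.

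### A.2 Proof of Lemma 3.1

Define
$$G(w,\eta)=\frac12\Big\|\sum_iD_iXw_i-y\Big\|_n^2+\frac\lambda2\sum_i\Big(\frac{\|w_i\|^2}{\eta_i}+\eta_i\Big).$$
Then $F(w)\le G(w,\eta)$, with equality at $\eta_i=\|w_i\|$. For $k\geq1$ this gives
$$F_k\le G(w^k,\eta^k)\le G(w^{k-1},\eta^k)=F_{k-1}.$$
For $k=0$, the first inequality gives the stated bound on $F_0$. Comparison with $w=0$ in (2) gives $\|r_k\|_n\le\|y\|_n$.

The optimality condition implies
$$G(w^k,\eta^k)-F_k=\frac\lambda2\int(a_k-1)^2d\eta_k,\qquad\langle r_k,\hat f_k\rangle_n=\lambda\int a_k^2\,d\eta_k.$$
By convexity, $\frac12\|y-h\|_n^2\ge\frac12\|r_k\|_n^2+\langle r_k,\hat f_k-h\rangle_n$. Therefore
$$F_k-\tfrac12\|y-h\|_n^2-\langle r_k,h\rangle_n\le\lambda\int a_k(1-a_k)\,d\eta_k\le\lambda\int|1-a_k|\,d\eta_k.$$
By Cauchy–Schwarz, the last term is at most $\sqrt{2\lambda m_k(F_{k-1}-F_k)}$. Since $\lambda m_k\le F_0$ for $k\ge1$, this proves (4). ∎

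### A.3 Proof of Proposition 5.1

Fix $\ell\ge2$ and set $v(g)=\mathbb E_x[f^{(\ell)}(x)\mathbb 1\{g^Tx\ge0\}x]$. Then
$$|\langle h,f^{(\ell)}\rangle|\le\int\|v\|\,\|w\|\,d\mu.$$
Let $P$ be the homogeneous degree-$\ell$ part of the polynomial $f^{(\ell)}$, and let $\hat g=g/\|g\|$. The conditional expectation of $f^{(\ell)}$ given $\hat g^Tx=t$ is $\sqrt{\ell!}\,P(\hat g)h_\ell(t)$. Consequently
$$v(g)=\nabla_g\,\mathbb E[f^{(\ell)}(x)(g^Tx)_+]=e_\ell\,\nabla_g\big(\|g\|^{1-\ell}P(g)\big),\qquad e_\ell=\sqrt{\ell!}\,\mathbb E[h_\ell(t)t_+].$$
For odd $\ell\ge3$ we have $e_\ell=0$, which settles those degrees. For even $\ell$, Euler's identity and the orthogonality of the blocks give
$$\|v(g)\|^2\le C\|\nabla P(\hat g)\|^2\le\frac Cs\sum_q\|U_q^T\hat g\|^{2(\ell-1)}\le\frac Cs.\tag{7}$$
If $\beta=1$, this already yields $\langle h,f^{(\ell)}\rangle^2\le d^{\alpha-1-\nu+o(1)}\to0$ for $\ell\notin S$.

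Now let $\beta<1$ and $T=C'(k+1)\log n=o(d)$. The function
$$g\mapsto\Big(\sum_q\|U_q^Tg\|^{2(\ell-1)}\Big)^{1/(2\ell-2)}$$
is $1$-Lipschitz, with Gaussian mean at most $Cs^{1/(2\ell-2)}$. Also, $\|g\|^2\ge d/2$ outside a set of probability $e^{-cd}$. Gaussian concentration and (7) show that, outside a set $E$ with $\gamma(E)\le2e^{-T}$,
$$\|v(g)\|^2\le C\,\frac{1+T^{\ell-1}/s}{d^{\ell-1}}.$$
For large $C'$, the pointwise bound on $w$ makes the contribution of $E$ tend to zero. The square of the remaining contribution is at most
$$d^{o(1)}\,\frac{n\,(1+T^{\ell-1}/s)}{d^\ell}=d^{\alpha-\alpha_\ell+o(1)}\to0.$$
Apply Bessel's inequality to finitely many of the orthogonal functions $f^{(\ell)}$ with $\ell\notin S$, and then let their number grow. This gives $\|h-f\|^2\ge\mathcal E-o_P(1)$.

It remains to check the hypotheses for $\hat f_k$. We have $\|w(g)\|=m_0\prod_{k'\le k}a_{k'}(g)$, and $a_{k'}\le C/\lambda$ by (R1) and Lemma 3.1. This gives the pointwise bound. Under (5), the norm bound is (6).

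For the second setting, let $\rho_{ij}=x_i^Tx_j/(\|x_i\|\|x_j\|)$. The Hermite expansion gives $H_0\succeq\kappa_J^2\big[x_i^Tx_j\,\rho_{ij}^J\big]_{ij}$. For a large fixed odd $J$, diagonal dominance yields $H_0\succeq cdI_n$. Using the NTK interpolant in Lemma 3.1, with $m_0=\sqrt{n/d}$, we obtain
$$m_{k+1}\le\frac{F_0}\lambda\le\frac12\Big(\frac{y^TH_0^{-1}y}{m_0}+m_0\Big)\le C\sqrt{n/d}.\qquad∎$$

### A.4 Proof of Lemma 5.2

Fix $X$ satisfying (R1) and (R2). All probabilities below are over the gates, and all bounds are uniform in $q$ and $r$.

**Part (a).** Write $g=g_0+\sqrt K\,U_q\zeta$ with independent standard Gaussians $g_0,\zeta$, omitting the second term if $q=0$. Set
$$t_i=\frac{g_0^Tx_i}{\|x_i\|},\qquad\tau_i=\frac{\sqrt K\,\zeta^TU_q^Tx_i}{\|x_i\|},$$
with $\tau_i=0$ if $q=0$. The $i$th mask entry is $\mathbb 1\{t_i+\tau_i\ge0\}$. By (R2) and $K\le d^{1-c}$, we have $\max_i|\tau_i|\le1$ except with probability $1/d$. Condition on such a $\zeta$.

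Let $N=\lfloor d/\log^2n\rfloor$ and $\delta=c_1N/n$, with $c_1$ a small constant. Let $\Gamma$ be the correlation matrix of $(t_i)$. By (R1):

- $\|\Gamma\|_{\rm op}\le Cn/d$;
- $\Gamma_{ij}^2\le C\log n/d$ for $i\ne j$;
- every principal submatrix of size at most $N$ has spectrum in $[1/2,2]$.

Perturb the gate by setting $g_0'=\sqrt{1-\delta^2}\,g_0+\delta\tilde g$, with $\tilde g\sim\gamma$ independent, and let $\tilde t_i=\tilde g^Tx_i/\|x_i\|$. Say that $i$ *flips* if its mask entry changes. Let $B=\{i:|r_i|\ge\theta\}$.

*Step 1: few indices flip.* A flip implies $|t_i+\tau_i|\le2\delta(1+|\tilde t_i|)$. For a set $I$ of size $N$, the density of $(t_I,\tilde t_I)$ is at most $4^N$ times that of independent $\mathcal N(0,2)$ variables. So all of $I$ flips with probability at most $(C\delta)^N$. For small $c_1$,
$$\mathbb P(\text{at least }N\text{ flips})\le\binom nN(C\delta)^N\le2^{-N}.$$

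*Step 2: many indices of $B$ are close to flipping.* Let $Z=\sum_{i\in B}\mathbb 1\{|t_i+\tau_i|\le\delta\}$, so that $\mathbb EZ\ge c\delta n$. By Cramér's inequality, every Hermite coefficient of each summand is $O(\delta)$. Separating the diagonal terms, the degree-one terms and the higher terms gives
$$\operatorname{Var}Z\le C\delta n+C\delta^2n\|\Gamma\|_{\rm op}+C\delta^2n^2\max_{i\ne j}\Gamma_{ij}^2\le C\delta n+C\delta^2n^2\frac{\log n}d.$$
By Chebyshev's inequality, $Z\ge c_2N$ except with probability $C/N$, for a constant $c_2\in(0,1)$. Call such $g_0$ *typical*.

*Step 3: some index of $B$ flips.* Fix a typical $g_0$, and select $\lceil c_2N\rceil$ of the indices counted by $Z$. Each flips with conditional probability at least $\mathbb P(\tilde t_i>2)$. Their correlation matrix has norm at most $2$, and so do all its entrywise positive integer powers. By the Hermite expansion, the number of flips among them has conditional variance at most $2N$. Hence none flips with conditional probability at most $C/N$.

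*Step 4: conclusion.* If fewer than $N$ indices flip and one of them lies in $B$, then (R1) shows that $b$ changes by at least $\theta\sqrt d/2$. Let $\mathcal B$ be the set of typical $g_0$ with $\|b\|<\theta\sqrt d/4$. Then
$$\gamma(\mathcal B)^2\le\mathbb P(g_0\in\mathcal B,\ g_0'\in\mathcal B)\le\frac CN\,\gamma(\mathcal B)+2^{-N}.$$
The first inequality follows by expanding $\mathbb 1_{\mathcal B}$ in Hermite polynomials, since $g_0$ and $g_0'$ are positively correlated. Thus $\gamma(\mathcal B)\le C/N$. Adding the excluded events proves (a).

**Setup for (b) and (c).** Now define
$$t_i=\frac{g^Tx_i}{\|\Sigma_q^{1/2}x_i\|},\qquad\chi_i=\mathbb 1\{t_i\ge0\},\qquad\text{so that}\quad b=\sum_ir_i\chi_ix_i.$$
The $t_i$ are standard Gaussians. Their pairwise correlations are bounded in magnitude by
$$\rho:=C\big(\sqrt{d\log n}+K\log n\big)/d\le d^{-c'}.$$
Fix an odd $J$ with $n^4(2\rho)^J\le1$. Note that $\mathbb E\|b\|^2=r^TH_qr$ and $cn\le\sum_i|r_i|\le Cn$.

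**Part (b).** Write $b=b_{\le}+b_{>}$ by splitting the Hermite expansion of each $\chi_i$ at degree $J$. The two parts are orthogonal, and
$$\mathbb E\|b_>\|^2\le Cd\Big(\|r\|^2+\rho^J\big(\textstyle\sum_i|r_i|\big)^2\Big)\le Cnd.$$
Hence $\mathbb E\|b_\le\|^2\ge\frac12d^{2\varepsilon}nd$. The function $\|b_\le\|^2$ is a polynomial of degree at most $2J$ in $g$. Carbery–Wright and Markov's inequality give
$$\mathbb P\big(\|b_\le\|^2\le4d^\varepsilon nd\big)\le Cd^{-\varepsilon/(2J)},\qquad\mathbb P\big(\|b_>\|^2\ge d^\varepsilon nd\big)\le Cd^{-\varepsilon}.$$
The triangle inequality proves (b).

**Part (c).** By (b) with $\varepsilon=1/4$, we may assume $\mathbb E\|b\|^2\le nd^{3/2}$. We test $b$ against
$$v=\sum_j\operatorname{sign}(r_j)\,h_J(t_j)\,x_j.$$
The choice of $J$ gives $\mathbb E\|v\|^2\le Cnd$. Write $b^Tv=Z_1+Z_2$, where
$$Z_1=\sum_j|r_j|\,\|x_j\|^2\chi_jh_J(t_j),\qquad Z_2=\sum_{i\ne j}r_i\operatorname{sign}(r_j)\,(x_i^Tx_j)\,\chi_ih_J(t_j).$$
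Since $\kappa_J\ne0$, we have $|\mathbb EZ_1|\ge cnd$. The Hermite expansion gives $\operatorname{Var}Z_1\le Cd^2(n+\rho n^2)=o(n^2d^2)$.

Expand $\mathbb EZ_2^2$ over pairs $(i,j)$ and $(i',j')$. There are three kinds of terms.

1. *Terms with $j=j'$.* Their sum is $\mathbb E\sum_jh_J(t_j)^2\big(x_j^Tb-r_j\chi_j\|x_j\|^2\big)^2$. The events $|t_j|>\log n$ contribute $o(1)$, because $\|b\|\le Cn$ always. By (R1), the rest is at most
$$C(\log n)^{2J}\big(n\,\mathbb E\|b\|^2+nd^2\big)=o(n^2d^2).$$
2. *Terms with $j\ne j'$, $i=j'$ and $i'=j$.* Their total magnitude is at most $\sum_{j\ne j'}|r_jr_{j'}|(x_j^Tx_{j'})^2\le Cn^2d\log n$.
3. *All other terms.* One of $j,j'$, say $j$, occurs only once among the four indices. The projection of $t_j$ onto the span of the other variables, of which there are at most three, has standard deviation at most $2\rho$. So the conditional expectation of $h_J(t_j)$ given them has $L^2$ norm at most $(2\rho)^J$. These terms total at most $Cn^4d^2(2\rho)^J\le Cd^2$.

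Thus $\mathbb EZ_2^2=o(n^2d^2)$. With probability $1-o(1)$, both $|b^Tv|\ge cnd$ and $\|v\|^2\le nd\log n$ hold. On that event $\|b\|^2\ge c^2nd/\log n$, which proves (c). ∎

### A.5 Proof of Proposition 5.3

Fix the data. The residuals are then fixed $\theta$-spread vectors, so Lemma 5.2 applies to each of them.

Let $\pi_q$ be $\mathcal N(0,\Sigma_q)$ conditioned on $g^T(I-\Sigma_q^{-1})g\le2pK$. This nonnegative quadratic form has mean at most $pK$, so the event has probability at least $1/2$. Consequently
$$\frac{d\pi_q}{d\gamma}\le2e^{pK},\tag{8}$$
and Lemma 5.2 holds under $\pi_q$ with its probabilities doubled.

Write $b_k(g)=X^TD_gr_k$, so that $a_k=\|b_k\|/(\Lambda\sqrt{nd})$. Call round $k$ *exceptional* for $g$ if $\|b_k\|^2\le nd/\log^2n$, or if the round is active for $q$ and $\|b_k\|^2\le d^\varepsilon nd$.

By (b) and (c), the expected number of exceptional rounds among the first $K$ is $o(K)$. By (a), the probability that $\|b_k\|<\theta\sqrt d/4$ in any of these $K$ rounds is at most $CK\log^2n/d=o(1)$. Hence, on a set of $\pi_q$-measure at least $1/2$, there are $o(K)$ exceptional rounds and
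$$\log a_k\ge\begin{cases}\frac\varepsilon2\log d-\log\Lambda&\text{in active, nonexceptional rounds},\\ -\log(\Lambda\log n)&\text{in other nonexceptional rounds},\\ -C\log d&\text{in exceptional rounds}.\end{cases}$$
Let $A_q$ be the number of active rounds. Since $\log\Lambda=o(\log d)$, equations (3) and (8) give
$$m_K\ge\frac{m_0}4\exp\Big(-pK+\frac\varepsilon2A_q\log d-o(K\log d)\Big).$$
On the other hand, $m_K\le C/\lambda\le n$ and $m_0\ge1/n$. Therefore $A_q\le o(K)+O(1)=o(K)$, uniformly in $q$. ∎

### A.6 Proof of Proposition 5.4

Fix a sufficiently small $\varepsilon>0$ and put $\omega=d^\varepsilon\sqrt{d/n}$. We use Proposition 5.3, the bound $\sum_k(F_{k-1}-F_k)\le C$, and averaging over rounds. They give a round $1\le k<K$ such that:

- round $k$ is inactive for $q=0$;
- it is active for only $o(s)$ indices $q\ge1$;
- $F_{k-1}-F_k=o(1)$.

Write $r=r_k$. Chebyshev's inequality gives $\|y-f_*\|_n^2=\sigma^2+\|f-f_*\|^2+o_P(1)$. By (4) and monotonicity, it therefore suffices to prove $\langle r,f_*\rangle_n=o_P(1)$.

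**Inactive rounds have small moments.** Let $z_i=\Sigma_q^{1/2}x_i/\|\Sigma_q^{1/2}x_i\|$. The Hermite expansion gives
$$r^TH_qr=\sum_{j\ge1}\kappa_{j-1}^2\Big\|\sum_ir_i\,x_i\otimes z_i^{\otimes(j-1)}\Big\|_F^2.$$
Suppose that the round is inactive for $q$. Then, for each fixed $j\in\{1,2,4,\dots\}$ and every tensor $A$ of order $j$,
$$\Big|\frac1n\sum_ir_i\big\langle A,\ x_i\otimes z_i^{\otimes(j-1)}\big\rangle\Big|\le C\omega\|A\|_F.\tag{9}$$
Let $\varrho(x)=\|x\|/\sqrt d$. On the sample, $\varrho=1+O(\sqrt{\log n/d})$. Taking $q=0$, $j=2$ and $A=I_d/\sqrt d$ in (9) bounds $|\langle r,\varrho\rangle_n|$ by $C\omega$. Hence
$$|\langle r,1\rangle_n|\le C\omega+C\sqrt{\log n/d}.\tag{10}$$
This is $o(1)$, and it is $o(s^{-1/2})$ if $\alpha>1+\nu$. In particular, the intercept $b_0$ contributes $o(1)$.

Write $f_*=b_0+s^{-1/2}\sum_qQ(U_q^Tx)$. Here $Q$ is a fixed polynomial with Gaussian mean zero. Its homogeneous parts $Q_j$ have degrees $j\in\{0,1,2,4,\dots\}$ with $j\le\ell$.

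**Case 1: $\alpha>\ell$.** For $j\ge1$, the polynomial $P_j=s^{-1/2}\sum_qQ_j(U_q^Tx)$ has a coefficient tensor of bounded Frobenius norm. Inequality (9) with $q=0$ gives
$$|\langle r,P_j\varrho^{1-j}\rangle_n|\le Cd^{(j-1)/2}\omega=o(1).$$
By (R2), replacing $\varrho$ by $1$ costs at most $\sqrt{s/d}\,(\log n)^C=o(1)$.

The constant term is $\sqrt s\,Q_0$. It vanishes if $\ell=1$. Otherwise $\alpha>2>1+\nu$, and (10) applies.

**Case 2: $\alpha>1+\nu+(\ell-1)(1-\beta')$.** Let $q\ge1$ be inactive and write $u=U_q^Tx$. Apply (9) to the coefficient tensor of $Q_j(u)$, using
$$U_q^T\Sigma_q^{1/2}x=\sqrt{1+K}\,u,\qquad\|\Sigma_q^{1/2}x\|^2=\|x\|^2+K\|u\|^2.$$
For each degree $j\ge1$ that occurs in $Q$, this gives
$$\Big|\Big\langle r,\ Q_j(u)\big(\varrho^2+K\|u\|^2/d\big)^{-(j-1)/2}\Big\rangle_n\Big|\le C(d/K)^{(j-1)/2}\omega=o(s^{-1/2}).$$
Replacing $\varrho$ by $1$ costs at most $(\log n)^C/\sqrt d=o(s^{-1/2})$. Define
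$$\tilde Q(u)=\tilde Q_0+\sum_{j\ge1}Q_j(u)\big(1+K\|u\|^2/d\big)^{-(j-1)/2},$$
where the bounded constant $\tilde Q_0$ makes the Gaussian mean zero. With (10), we get $\langle r,\tilde Q(U_q^Tx)\rangle_n=o(s^{-1/2})$, uniformly over inactive $q$.

The $n\times s$ matrix $[\tilde Q(U_q^Tx_i)]_{iq}$ has independent centered entries with bounded fourth moments. By Latała's bound, its norm is $O_P(\sqrt n)$. For the set $\mathcal A$ of active indices, it follows that
$$\frac1{\sqrt s}\Big|\sum_{q\in\mathcal A}\langle r,\tilde Q(U_q^Tx)\rangle_n\Big|\le O_P(1)\sqrt{|\mathcal A|/s}=o_P(1).$$
Finally, $s^{-1/2}\sum_q(Q-\tilde Q)(U_q^Tx)$ has expected squared empirical norm $\|Q-\tilde Q\|^2$. This tends to zero by dominated convergence, since $K/d\to0$. Adding the three contributions proves $\langle r,f_*\rangle_n=o_P(1)$. ∎

### A.7 Proof of Lemma 5.5

Let $R=C/\lambda$ and $B=C_1\sqrt{\log n}$, with $C_1$ large. The network $h$ is a mixture, of total mass at most $R$, of atoms $\mathbb 1\{g^Tx\ge0\}\,w^Tx$ with $\|w\|=1$. Let $\bar h$ be obtained by clipping $w^Tx$ to $[-B,B]$ in every atom. Gaussian tails give $\|h-\bar h\|\le R/n=o(1)$.

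For the empirical clipping error, fix a unit vector $w$. Let $I=\{i:|w^Tx_i|>B\}$ and $V=\sum_{i\in I}(w^Tx_i)^2$. By (R1) and $|I|\le V/B^2$,
$$V\le Cd+C|I|\log n\le Cd+V/2.$$
Thus $V\le 2Cd$ for every $w$, and $\|h-\bar h\|_n\le CR\sqrt{d/n}=O(1/\Lambda)$. Clipping $f$ at the same level changes it by $o_P(1)$ in both norms, because its fourth moment is bounded.

The subgraphs of the clipped atoms are Boolean combinations of a bounded number of halfspaces in $\mathbb R^{d+1}$. They therefore have VC dimension $O(d)$. Taking mixtures does not increase Rademacher complexity, so the class of all $\bar h$ satisfies
$$\mathfrak R\le CRB\sqrt{d/n}\le C\sqrt{\log n}/\Lambda.$$
Its squared loss against the clipped teacher is at most $B_0=C(RB)^2$. Since $\Lambda\ge\log^3n$, the quantity $\Delta$ in the Srebro–Sridharan–Tewari bound tends to zero. Applying that bound and undoing the clipping proves the lemma. ∎

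### A.8 Proof of Theorem 4.1

We first show that
$$2F_k\le\sigma^2+\mathcal E+o_P(1).\tag{11}$$

- If $\beta<1$, apply Proposition 5.4 with $K=k$ and $\ell=\max S$.
- If $\beta=1$ and $\alpha<1+\nu$, then $S=\{0,1\}$. Apply it with $\ell=1$ and $K=\lfloor\sqrt d\rfloor$, and use monotonicity.
- If $\beta=1$ and $\alpha>1+\nu$, fix an even $\ell$. Apply it with $K=\lfloor d^{\beta'}\rfloor$ and $\beta'$ close enough to $1$. Use monotonicity, and then let $\ell\to\infty$.

Next, (6) and (R4) give $\|r_k\|_n^2=\sigma^2+\|\hat f_k-f\|_n^2+o(1)$. Proposition 5.1, Lemma 5.5 and (11) now yield
$$\mathcal E-o_P(1)\le\|\hat f_k-f\|^2\le\|\hat f_k-f\|_n^2+o_P(1)\le2F_k-\sigma^2+o_P(1)\le\mathcal E+o_P(1).$$
This proves the limits of the test error and the objective.

Let $f_S=\sum_{\ell\in S}f^{(\ell)}$. The norm $\|\hat f_k\|$ is bounded in probability, and $\langle\hat f_k,f^{(\ell)}\rangle\to0$ for each $\ell\notin S$. The Hermite tails of $f$ tend to zero uniformly in $d$, so $\langle\hat f_k,f-f_S\rangle\to0$. Therefore
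$$\|\hat f_k-f_S\|^2=\|\hat f_k-f\|^2-\mathcal E+2\langle\hat f_k,f-f_S\rangle\to0.\qquad∎$$

### A.9 Proof of Theorem 6.1

In the proof of Theorem 4.1, the base measure enters only through the set $E$ in A.3 and the measures $\pi_q$ in A.5. We adapt these two steps.

**Lower bound.** The case $\beta=1$ is unchanged. If $\beta<1$, take
$$T=\min\{C'(k+1)\log n,\ 4\log M\}=d^{\beta+o(1)}.$$
The set $E$ is deterministic, so Markov's inequality gives $\mu(E)\le e^{-T/2}$ with probability tending to one. If the first term attains the minimum, $E$ is negligible as before, for large $C'$. Otherwise $\mu(E)\le M^{-2}$, so $E$ contains no sampled gate.

**Upper bound.** If $\beta<1$, take $K=\lfloor\min\{k,(\log M)/(10p)\}\rfloor=d^{\beta+o(1)}$. If $\beta=1$, take $K$ as in A.8. In both cases $K\to\infty$ and, for large $d$, $e^{pK}\le M^{1/10}$.

Fix the data and $q$. For the analysis only, retain each sampled gate independently with probability $(d\pi_q/d\gamma)(g)/(2e^{pK})$, which is at most one by (8). Except with probability $e^{-n}$, the number retained is
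$$M_q\ge Me^{-pK}/4\ge n^5.$$
Given $M_q$, the retained gates are independent draws from $\pi_q$. Their empirical measure $\hat\pi_q$ satisfies $d\hat\pi_q/d\mu\le4e^{pK}$.

Consider the sets of gates on which $\|X^TD_gr\|^2$ lies below a threshold, as $r$ and the threshold vary. They are halfspaces in the $n^2$ features $(D_g)_{ii}(D_g)_{jj}$, so their VC dimension is at most $n^2+1$. By the VC inequality, $\hat\pi_q$ and $\pi_q$ differ by at most $1/n$ on all of them, except with probability $e^{-n}$.

A union bound over $q$ shows that all three estimates of Lemma 5.2 hold under every $\hat\pi_q$, with the same matrices $H_q$. The proof of Proposition 5.3 then applies with $\hat\pi_q$ in place of $\pi_q$, and A.6–A.8 are unchanged. ∎
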